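\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FSR}{\mathrm{FSR}}
\newcommand{\FSP}{\mathrm{FSP}}
\newcommand{\ETS}{\mathrm{ETS}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Controlling FSR in\\ Selective Classification under Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective classifier may be applied to a population whose class proportions are unknown and unrelated to those of the calibration data. For any number $K$ of classes, we give a procedure whose false selection rate (FSR) is at most $\alpha$ in finite samples, assuming only exchangeability within classes. We then determine how much power this guarantee costs. Suppose that class $k$ has $n_k$ calibration points and is misclassified with probability at most $\eps_k$, where the $\eps_k$ stay below a constant smaller than $1/2$. The largest fraction of the oracle's power that a valid procedure can guarantee is
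\[
\alpha+(1-\alpha)\prod_{k=1}^K(1-\eps_k^{n_k})+o(1),
\]
and our procedure attains it. The remainder vanishes, uniformly in $K$, when $\min_kn_k$ and $m/\log K$ grow, where $m$ is the test size. In the balanced case there is a sharp transition at $\log K/\log(1/\eps)$ labels per class, with a window of bounded width.
\end{abstract}

\section{Introduction}

When a wrong label is expensive, it is sensible to let a black-box model decide the clear cases and to pass the others to an expert. The reliability of such a system is measured by the false selection rate (FSR), the expected share of mistakes among the labels it reports. In medical or financial use, the labeled data and the new cases often contain the classes in different proportions. This is called label shift. There may also be many classes, each with few labeled examples.

The FSR extends the false discovery rate of \cite{BH}. For exchangeable data it can be controlled by conformal methods \cite{Bates,JC,Rava}, and power optimization in that setting is studied in \cite{Solomon}. Our starting point is the paper of Zhao and Su \cite{ZS}. Their Theorem 1 shows that an oracle should threshold the largest posterior probability, and their Theorem 2 gives a data-driven rule with $\FSR\le\alpha$ under exchangeability. For two classes under label shift, their Theorem 3 states the bound $C\alpha$, where
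\[
C=\frac{\E(p_{cal})}{\E(p_{test})}\Big(\frac{\pi_{test}}{\pi_{cal}}+\frac{1-\pi_{test}}{1-\pi_{cal}}\Big).
\]
Here $\pi$ denotes the proportion of the first class and $p$ the misclassification rate. They leave control at the nominal level open.

Gazin, Heller, Marandon and Roquain \cite[Theorem 3.1]{Gazin} obtain level $\alpha$ under label shift with their InfoSP procedure. That theorem makes no comparison with an oracle, and Section \ref{sec:num} gives an example in which InfoSP has vanishing power. A later version of \cite{ZS}, by Zhao, Zhao, Su and Sun \cite{LTS}, adapts to the test population. Its guarantee for the adaptive procedures holds in finite samples for one fixed target class, and asymptotically when all classes may be reported. Choi \cite{ChoiA} obtains finite-sample false discovery rate control for an all-or-none rule through a confidence region for the class weights, in the line of \cite{Si,Li}, and studies optimal selection with known class distributions in \cite{ChoiB}. Label requirements for a different goal, per-class coverage of prediction sets, are studied in \cite{Han}. To our knowledge, the best power compatible with finite-sample FSR control under label shift has not been determined in this literature. We determine its minimax value, including the constant and the dependence on $K$.

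Several tools are borrowed. Class proportions are estimated from a confusion matrix, as in \cite{Saerens,Lipton}. We invert that matrix by a Neumann series with separately sampled factors, a device from Monte Carlo linear algebra \cite{FL,ABH}. The R-value comes from \cite{Rava,ZS}, and the impossibility argument is in the spirit of \cite{BS}.

Section \ref{sec:form} sets up the problem. Section \ref{sec:oracle} bounds the power of every valid procedure. Section \ref{sec:data} constructs a valid procedure that attains the bound. Section \ref{sec:num} gives examples and Section \ref{sec:disc} discusses limitations. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

There are $K\ge2$ classes, and $[K]=\{1,\dots,K\}$. We condition on the training data, so the black-box scores $\hat S^1(x),\dots,\hat S^K(x)$ are fixed nonnegative functions with sum one. Write $f(x)=\arg\max_k\hat S^k(x)$. Our procedure reports a label $d(x)\in[K]$ when a confidence score $S(x)\in[0,1]$ is large. The default is $d=f$ and $S=\max_k\hat S^k$, but any fixed $f,d,S$ are allowed.

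The calibration set $D^{cal}$ contains $n_k$ points of class $k$, and $r=\min_kn_k$. The test set $D^{test}$ contains $m$ points $X_j$ with hidden labels $Y_j$. A procedure, possibly randomized, returns $\hat Y_j\in\{0\}\cup[K]$, where $0$ means indecision. With sums over $D^{test}$, let
\[
\FSP=\frac{\sum_j\I(\hat Y_j\notin\{0,Y_j\})}{1\vee\sum_j\I(\hat Y_j\ne0)},\qquad
\FSR=\E(\FSP),\qquad \ETS=\E\sum_j\I(\hat Y_j=Y_j).
\]
The expected number of true selections, $\ETS$, measures power.

\begin{assumption}\label{A1}
Given all labels, the joint law of the features is invariant under the permutations of $D^{cal}\cup D^{test}$ that preserve labels.
\end{assumption}

Fix $\alpha\in(0,1)$. A procedure is \emph{valid} if $\FSR\le\alpha$ under every law satisfying Assumption \ref{A1}. This assumption follows from the exchangeability required in \cite[Theorem 2]{ZS}. It also follows from the usual label shift model, in which we measure power.

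\begin{assumption}\label{A2}
The $n_k$ are fixed and all observations are independent. Test labels have an unknown law $\pi$. In both samples, a feature of class $k$ has an unknown law $P_k$.
\end{assumption}

Our contributions are as follows.
\begin{itemize}
\item We prove a finite-sample upper bound on the power of all valid procedures. It can bind even when no shift has occurred (Theorem \ref{T1}).
\item We control the FSR at level $\alpha$ under Assumption \ref{A1} alone, for every $K$ and every classifier (Theorem \ref{T2}).
\item The same procedure attains the upper bound, which gives the exact asymptotic minimax power (Theorem \ref{T3} and Corollary \ref{C1}).
\item If the scores are correct for the training population, a reweighted version attains the same fraction of the power of the unrestricted oracle for the test population (Theorem \ref{T4}).
\end{itemize}

\section{Oracle procedure and the limits of FSR control under label shift}\label{sec:oracle}

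For $t\in[0,1]$ put
\[
R(t)=\frac1m\sum_j\I(S(X_j)\ge t),\qquad V(t)=\frac1m\sum_j\I(S(X_j)\ge t,\ d(X_j)\ne Y_j).
\]
Under Assumption \ref{A2}, let $\bar R=\E R$, $\bar V=\E V$ and
\[
\Pi(s)=\sup\{\bar R(t)-\bar V(t):\ \bar V(t)+s\le\alpha\bar R(t)\},\qquad \sup\emptyset=0.
\]
An oracle that knows the distribution and chooses the best threshold with marginal FSR $\bar V/\bar R\le\alpha$ has $\ETS=m\Pi(0)$. The \emph{efficiency} of a procedure is $\ETS/\{m\Pi(0)\}$.

Fix $\gamma\in(0,1/8]$, $\kappa\in(0,\alpha/2]$ and $\eps_1,\dots,\eps_K\in[0,1/2-4\gamma]$. Let $\mathcal P$ be the set of laws satisfying Assumption \ref{A2} such that $P_k(f(X)\ne k)\le\eps_k$ for all $k$, and
\begin{equation}\label{stab}
\Pi(0)>0,\qquad \Pi(s)\ge(1-s/\kappa)\Pi(0)\quad\text{for all }s\ge0.
\end{equation}

\begin{remark}
Condition \eqref{stab} says that the oracle loses little when its constraint is tightened slightly. It holds if $S(X)$ has a continuous test law, $\P(d(X)\ne Y\mid S(X))$ is nonincreasing in $S(X)$, and $\alpha\bar R(t_0)-\bar V(t_0)\ge\kappa$ for some $t_0$. Indeed, $\bar V$ is then a convex function of $\bar R$. If $t$ is feasible for $\Pi(0)$ and $s\le\kappa$, the threshold with selection probability $(1-s/\kappa)\bar R(t)+(s/\kappa)\bar R(t_0)$ is feasible for $\Pi(s)$ and keeps at least a fraction $1-s/\kappa$ of the power of $t$.
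\end{remark}

For impossibility statements we take $X=(f,S)\in[K]\times[0,1]$ and $d=f$. Competing procedures may report any labels. Define
\[
\mathcal E^*=\sup_{\text{valid procedures}}\ \inf_{\mathcal P}\ \frac{\ETS}{m\Pi(0)},\qquad
\Phi=\alpha+(1-\alpha)\prod_{k=1}^K(1-\eps_k^{n_k}).
\]

\begin{theorem}\label{T1}
The following statements hold for every $m$.
\begin{enumerate}
\item[(a)] There is a law in $\mathcal P$ under which every valid procedure has efficiency at most
\[
\alpha+(1-\alpha)\prod_{k\ge2}(1-\eps_k^{n_k})\le\Phi+2^{-r}.
\]
Under the same law, a procedure that controls the FSR merely under Assumption \ref{A2} has efficiency at most $\alpha+(\sum_{k\ge2}\eps_k^{n_k})^{-1/2}$.
\item[(b)] If all $\eps_k$ equal some $\eps\le\alpha-\kappa$, there is a law in $\mathcal P$ with uniform $\pi$ under which every valid procedure has efficiency at most $\Phi+2/K$.
\item[(c)] If $\alpha\le\min(1/8,\eps_1,\eps_2)$ and $n_1=n_2=r\ge2$, then $\mathcal E^*\le1-c/\sqrt{r\log r}$, where $c>0$ depends only on $\alpha$.
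\end{enumerate}
\end{theorem}

\begin{remark}
The product in $\Phi$ is the worst-case probability that every class has at least one correctly classified calibration point. If some class has none, the whole test set might belong to that class, and a valid procedure can risk ignoring this only with probability $\alpha$. With equal $n_k$, part (b) shows that this cost arises even when the two samples have the same class proportions.
\end{remark}

\section{The data-driven procedure of FSR control in the $K$-class problem}\label{sec:data}

\subsection{Data-driven procedure}

To match Theorem \ref{T1}, a procedure must work when some class has only one correctly classified calibration point. Near the transition, the empirical confusion matrix can have rows that are far from the truth, and it can be singular. We therefore discard the unreliable rows and bound the test mass of their classes.

Choose $\delta\in(0,\alpha)$ and $\beta\in[0,\alpha-\delta]$, and set
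\begin{gather*}
J=\Big\lceil\frac{\log(1/\delta)}{2\gamma}\Big\rceil,\qquad b_k=\Big\lfloor\frac{n_k}{J+1}\Big\rfloor,\qquad b=\min_kb_k,\qquad \ell=\log(4/\delta),\\
L=\lceil\log_2(K/\delta)\rceil,\qquad r_k=\min(n_k,L),\qquad \nu=8(\gamma\delta)^{-2}e^{-\gamma^2b}.
\end{gather*}
If $b=0$, we return only indecisions. Otherwise, form disjoint calibration batches $0,\dots,J$ in index order, each with $b_k$ points of class $k$.

Let $\hat q$ be the row vector of frequencies of $f(X_j)$ in the test set. Let $h_0(t)$ be the column vector whose $k$th entry is the fraction of class $k$ points in batch $0$ with $S\ge t$ and $d\ne k$. For $1\le i\le J$, let $(\hat M_i)_{kl}$ be the fraction of class $k$ points in batch $i$ with $f=l$. Obtain $A_i$ from $I-\hat M_i$ by setting to zero the rows in
\[
B_i=\{k:(\hat M_i)_{kk}<1/2+\gamma\}.
\]
We estimate $V(t)$ by
\begin{equation}\label{Vhat}
\hat V(t)=\hat q\sum_{i=0}^{J-1}h_i(t),\qquad h_i(t)=A_ih_{i-1}(t).
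\end{equation}

Let $\hat B$ be the set of classes $k$ for which $f$ is correct on less than a fraction $1/2+3\gamma$ of all $n_k$ calibration points. Define
\begin{equation}\label{Delta}
\begin{gathered}
\Delta_0=\delta+\frac1\gamma\Big\{(4+\sqrt{2\ell})\Big(\frac1{\sqrt b}+\frac1{\sqrt m}\Big)+\nu\Big\},\\
H=\nu+\frac2\delta\Big(\sum_{k\in\hat B}r_k\hat q_k+\frac{L\ell}m\Big),\qquad \Delta=\Delta_0+\frac H\gamma.
\end{gathered}
\end{equation}
The estimated FSP, defined when $R(t)>0$, and the R-values are
\begin{equation}\label{Rval}
\hat Q(t)=\delta+\frac{\hat V(t)+\Delta}{R(t)},\qquad \hat R_j=\min_{t\le S(X_j)}\hat Q(t).
\end{equation}
The minimum exists because $\hat Q$ takes finitely many values. Finally, call class $k$ \emph{silent} if $f$ is wrong on each of its first $r_k$ calibration points.

\begin{algorithm}[ht]
\caption{FSR control under arbitrary label shift.}\label{alg}
\begin{algorithmic}[1]
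\STATE If no class is silent, continue. Otherwise toss an independent coin: continue with probability $\beta$, and return only indecisions with probability $1-\beta$.
\STATE Compute $\hat V$ by \eqref{Vhat} and $\Delta$ by \eqref{Delta}.
\STATE Compute the R-values by \eqref{Rval}.
\STATE Return $\hat Y_j=d(X_j)\,\I(\hat R_j\le\alpha)$ for $j\in D^{test}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T2}
Under Assumption \ref{A1}, for all $K$, all sample sizes and all $f,d,S$, Algorithm \ref{alg} satisfies
\[
\FSR\le\alpha\qquad\text{and}\qquad\P(\FSP>\alpha)\le\delta+\beta.
\]
Both bounds also hold conditionally on all labels.
\end{theorem}

The proof uses two lemmas. The first concerns stratified sampling.

\begin{lemma}\label{L1}
Let $U_1,\dots,U_K$ be finite sets. Each element $x$ carries a function $\psi_x(t)=\mu_x([t,1])$, where $\mu_x$ is a signed measure of total variation at most one. Let $\bar\psi_k$ be the average of $\psi_x$ over $U_k$. Independently for each $k$, draw a uniform subset $\Sigma_k\subset U_k$ of size $s_k$. If $a_k\ge0$, $\sigma>0$ and $\sum_ks_ka_k^2\le\sigma^2$, then
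\[
Z=\sup_t\Big|\sum_ka_k\sum_{x\in\Sigma_k}\{\psi_x(t)-\bar\psi_k(t)\}\Big|
\]
satisfies $\E e^{uZ/\sigma}\le e^{4u+u^2/2}$ for all $u\ge0$.
\end{lemma}

The \emph{bag} of class $k$ is the unordered collection of its calibration and test features. Let $\theta_k$ be the fraction of this bag with $f=k$, and let $B=\{k:\theta_k<1/2+2\gamma\}$. Let $w$ be the row vector of realized test class proportions, and write $w(B)=\sum_{k\in B}w_k$. None of these quantities is observed.

\begin{lemma}\label{L2}
Under Assumption \ref{A1}, suppose $b\ge1$ and condition on the labels and the bags.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta/2$, $\ \sup_t|\hat V(t)-V(t)|\le\Delta_0+w(B)/\gamma$.
\item[(ii)] If $r_k\theta_k\ge\delta$ for all $k$, then $w(B)\le H$ with probability at least $1-\delta/2$.
\end{enumerate}
\end{lemma}

\begin{remark}
If the condition in (ii) holds, $\Delta$ bounds the estimation error. If it fails, Step 1 almost always finds a silent class. The bags determine which case occurs, so the full level $\alpha$ can be spent in each. This is what allows the constant in $\Phi$ to be attained.
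\end{remark}

\subsection{Optimality under unknown class proportions}

Let $N=\min(r,\,m/\log_2K)$ and assume $N\ge2$. From now on take $\delta=N^{-1/2}$ and $\beta=\alpha-\delta$, and return only indecisions if $\delta\ge\alpha$. The algorithm uses $\gamma$, but not $\kappa$ or the $\eps_k$. Below, $C$ denotes constants depending only on $\alpha,\gamma,\kappa$.

\begin{theorem}\label{T3}
Under every law in $\mathcal P$, on any feature space, Algorithm \ref{alg} satisfies
\[
\frac{\ETS}{m\Pi(0)}\ge\Phi-C\,\frac{\log^2N}{\sqrt N}.
\]
\end{theorem}

Theorems \ref{T1}(a), \ref{T2} and \ref{T3} together give our main conclusion.

\begin{corollary}\label{C1}
For all $K$ and all class sizes,
\[
\Big|\mathcal E^*-\alpha-(1-\alpha)\prod_{k=1}^K(1-\eps_k^{n_k})\Big|\le C\,\frac{\log^2N}{\sqrt N}.
\]
Hence, as $N\to\infty$, oracle power is attainable uniformly over $\mathcal P$ if and only if $\sum_k\eps_k^{n_k}\to0$. If $\sum_k\eps_k^{n_k}\to\lambda\in[0,\infty]$, then $\mathcal E^*\to\alpha+(1-\alpha)e^{-\lambda}$.
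\end{corollary}

The last two statements use $\max_k\eps_k^{n_k}\le2^{-r}\to0$. For $n_k=r$ and a fixed common $\eps\in(0,1/2)$, the efficiency tends to $1$ or to $\alpha$ according as
\[
r-\frac{\log K}{\log(1/\eps)}\to+\infty\quad\text{or}\quad-\infty.
\]
By Theorem \ref{T1}(a), the transition stays at this location if FSR control is required only for independent data. By Theorem \ref{T1}(c), with $K$ fixed and $m$ large, the remainder is optimal up to logarithmic factors.

\begin{remark}
The restriction to class errors below $1/2$ cannot be dropped. Let $P_1=P_2$, with $S$ uniform, $f=1$ on $\{S\ge1/2\}$ and $f=2$ otherwise. If all test labels are $1$, then $\Pi(0)\ge1/2$. The observed data have the same law when all test labels are $2$, so a valid procedure reports label $1$ at most $\alpha m$ times on average. Its efficiency is at most $2\alpha$ at every sample size.
\end{remark}

\subsection{Reweighted data-driven procedure}

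Label shift also changes the best score. Let $p_k$ be densities of the $P_k$, and let
\[
\eta_k=\frac{\pi_kp_k}{\sum_l\pi_lp_l},\qquad S^*=\max_k\eta_k.
\]
Define $\Pi^*(s)$ like $\Pi(s)$, but take the supremum over all randomized rules mapping $x$ to $\{0\}\cup[K]$, with $\bar R$ and $\bar V$ their probabilities of a selection and of a false selection. Then $m\Pi^*(0)$ is the power of the unrestricted oracle, which thresholds $S^*$ as in \cite[Theorem 1]{ZS}, with randomization at ties.

We use the prior correction of \cite{Saerens} with a progressive mixture estimate \cite{YB}. Return indecisions on the first $m_0=\lceil K^{1/3}m^{2/3}\rceil$ test points, or on all test points if $m_0>m/2$. For $0\le i<m_0$, let $\pi^{(i)}$ be the mean of the density on the simplex proportional to $z\mapsto\prod_{j\le i}\sum_kz_k\hat S^k(X_j)$. Put
\[
\tilde\pi=\frac1{m_0}\sum_{i<m_0}\pi^{(i)},\qquad
\tilde\eta_k=\frac{\tilde\pi_k\hat S^k}{\sum_l\tilde\pi_l\hat S^l},\qquad
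d=\arg\max_k\tilde\eta_k,\qquad S=(1-\delta)\max_k\tilde\eta_k+\delta\xi.
\]
Here $\xi$ is an independent uniform variable on $[0,1]$ appended to each feature. Run Algorithm \ref{alg} on the remaining test points with these $d,S$ and the original $f,\delta,\beta$.

\begin{theorem}\label{T4}
The reweighted procedure is valid for arbitrary scores. Suppose further that Assumption \ref{A2} holds, $\hat S^k=p_k/\sum_lp_l$, $P_k(f(X)\ne k)\le\eps_k$ for all $k$, and $\E(S^*(X)-1+\alpha)_+\ge\kappa$ for a test feature $X$. Then
\[
\frac{\ETS}{m\Pi^*(0)}\ge\Phi-C\Big\{\frac{\log^2N}{\sqrt N}+\Big(\frac Km\Big)^{1/3}\sqrt{\log m}\Big\}.
\]
No valid procedure can guarantee more than $\Phi+2^{-r}$ under these conditions.
\end{theorem}

The scores in Theorem \ref{T4} are the posterior probabilities under equal class proportions. Posteriors under any known positive training proportions can be converted to this form.

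\section{Numerical Illustration}\label{sec:num}

The table evaluates the bound of Theorem \ref{T1}(a) for $K=1001$, $\eps_k=0.3$, $n_k=r$ and $\alpha=0.1$. No simulation is involved.
\begin{center}
\begin{tabular}{l|cccccc}
labels per class $r$&4&5&6&7&8&10\\\hline
upper bound on $\mathcal E^*$&0.10&0.18&0.53&0.82&0.94&0.99
\end{tabular}
\end{center}
These bounds hold for every test size. The matching guarantee of Theorem \ref{T3} is informative only for much larger $r$.

For a comparison with InfoSP \cite[Definition 1]{Gazin}, take the law constructed for Theorem \ref{T1}(a), with $K=2$ and $\alpha/(1-\alpha)<\eps_2<1/2$, and let $r,m\to\infty$. All test points follow $P_1$, and $P_2\ge\eps_2P_1$. Fix any nonconformity scores. By the Glivenko--Cantelli theorem, the fraction of test points with a class-calibrated $p$-value at most $u$ is at most $(1+1/\eps_2)u+o_P(1)$, uniformly in $u$. The fraction $x$ selected by InfoSP therefore satisfies
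\[
x\le\alpha(1+1/\eps_2)x+o_P(1).
\]
Its efficiency tends to $0$, while that of Algorithm \ref{alg} tends to $1$.

\section{Discussions}\label{sec:disc}

The exchangeability condition of \cite{ZS} can be weakened to exchangeability within classes without inflating the FSR. To first order, the minimax cost in power is determined by one event: whether every class has a correctly classified calibration point.

The results have limitations. The constants in $\Delta$ are large, so Algorithm \ref{alg} is conservative at moderate sample sizes. When the data are known to be exchangeable, the procedure of \cite{ZS} remains preferable. Our power guarantees require independence and class errors below $1/2$, although validity requires neither. The formula for $\mathcal E^*$ is a worst case over $\mathcal P$, and particular laws may allow more. We leave open the best efficiency for each individual law, and the corresponding formula when the shift is known to be bounded.

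\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $G_k$ be the law under which $f=k$ and $S$ is uniform on $[0,1]$. In (a) and (b) we use
\[
P_k=(1-\eps_k)G_k+\eps_kQ,
\]
with $Q$ and $\pi$ chosen so that $\sum_k\pi_kP_k=Q$. Generate each calibration point by first choosing its mixture component. Let $E_k$ be the event that all $n_k$ points of class $k$ use the component $Q$. These events are independent of each other and of the test data, and $\P(E_k)=\eps_k^{n_k}$.

For $T\subset[K]$ and $k\in T$, let $E_k'$ be the event that $k$ is the smallest index in $T$ for which $E_k$ occurs. Given $E_k'$, the class samples are independent and each is exchangeable. Moreover, the class $k$ sample and the test features are together i.i.d.\ from $Q$. If we assign the label $k$ to every test point, this conditional law satisfies Assumption \ref{A1}. A procedure does not see the test labels, and the denominator of the FSP is at most $m$. Validity therefore implies
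\begin{equation}\label{hidden}
\E\Big[\sum_j\I(\hat Y_j\notin\{0,k\})\ \Big|\ E_k'\Big]\le\alpha m
\end{equation}
whenever $\P(E_k')>0$.

(a) Take $Q=G_1$, $\pi_1=1$ and $T=\{2,\dots,K\}$. Then $\Pi(s)=1$ for $s\le\alpha$, so the law is in $\mathcal P$. The true selections are the reports of label $1$; let $\phi$ be their number divided by $m$. By \eqref{hidden}, $\E(\phi\mid E_k')\le\alpha$ for $k\ge2$. Off these disjoint events we use $\phi\le1$, which gives the first bound. Inserting the factor for $k=1$ changes the product by at most $2^{-r}$.

Now condition on $E_k$ alone, with $k\ge2$. The observed data then follow Assumption \ref{A2} with $P_k$ replaced by $Q$ and $\pi_k=1$. FSR control under that assumption gives $\E(\phi\mid E_k)\le\alpha$. Let $W=\sum_{k\ge2}\I(E_k)$ and $\lambda=\E W$. Since $\operatorname{Var}W\le\lambda$,
\[
\lambda\,\E\phi\le\E(\phi W)+\E|W-\lambda|\le\alpha\lambda+\sqrt\lambda.
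\]

(b) Take $Q=K^{-1}\sum_kG_k$, uniform $\pi$ and $T=[K]$. Given a test feature, the label $f$ is correct with probability $a=1-\eps+\eps/K\ge1/2$, and each other label with probability $\eps/K$. As $1-a\le\alpha-\kappa$, we have $\Pi(s)=a$ for $s\le\kappa$, so the law is in $\mathcal P$.

Given that no $E_k$ occurs, the expected number of true selections is at most $am$. Given $E_k'$, reports of label $k$ contribute at most $m/K$, and by \eqref{hidden} all other reports contribute at most $a\alpha m$. Averaging and dividing by $am$ proves (b).

(c) Let $\pi_1=\pi_2=1/2$ and $P_k=G_k$ for $k>2$. In classes $1$ and $2$, let $S$ be uniform. If $S\ge1/2$, then $f$ is correct. If $S<1/2$, then $f$ is the other of the two labels with probability $\vartheta$, and is correct otherwise. The law of the test features does not depend on $\vartheta$. Put
\[
a=2+\log r,\qquad u=\alpha/\sqrt{ar},\qquad \vartheta_0=2\alpha,\qquad\vartheta_1=2\alpha+u<1/2.
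\]
The law with $\vartheta_0$ is in $\mathcal P$, by the remark after \eqref{stab} with $t_0=1/2$, and it has $\Pi(0)=1-\alpha$.

Let $\phi$ now be the fraction of indecisions. Under $\vartheta_1$, given the observed data, any label reported for $X_j$ is wrong with probability at least $\vartheta_1\I(S(X_j)<1/2)$. Thus $\alpha\ge\vartheta_1/2-\E_1\phi/2$, that is, $\E_1\phi\ge u$.

The likelihood ratio $\Lambda$ of the observed data is a product of $2r$ independent factors $1+z$, with $\E_0z=0$ and $|z|\le u/(2\alpha)$. By $1+z\le e^z$ and Hoeffding's lemma,
\[
\E_0\Lambda^a\le\exp\{2ra^2u^2/(8\alpha^2)\}=e^{a/4}.
\]
H\"older's inequality gives $u\le\E_0(\phi\Lambda)\le e^{1/4}(\E_0\phi)^{1-1/a}$. Since $u^{1/(a-1)}\ge\alpha/e$, it follows that $\E_0\phi\ge e^{-3/2}\alpha u$. Under $\vartheta_0$ the label $f$ is the most probable one and has conditional probability at least $1-2\alpha$. Hence $\ETS/m\le1-\alpha-(1-2\alpha)\E_0\phi$, which proves (c).
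\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
We first recall the comparison of Hoeffding \cite{Hoeffding}, in a form that applies to sums of functions. Draw an i.i.d.\ uniform sequence from $U_k$, and let $\Sigma_k$ be the set of its first $s_k$ distinct elements. Given $\Sigma_k$, each of the first $s_k$ draws is uniform on $\Sigma_k$, by symmetry. So the sum over $\Sigma_k$ is the conditional expectation of the sum over the first $s_k$ draws. Do this independently for all $k$. By Jensen's inequality, the expectation of a convex function of the sums can only increase when we sample with replacement. It therefore suffices to treat independent draws.

Index the draws by $i$, with weights $a_{(i)}$, so that $\sum_ia_{(i)}^2\le\sigma^2$. With independent uniform signs $\chi_i$, symmetrization gives
\[
\E Z\le2\,\E\sup_t\Big|\sum_i\chi_ia_{(i)}\psi_{x_i}(t)\Big|.
\]
A signed measure of total variation at most one is the mean of a random signed unit point mass. By Jensen's inequality, we may replace each $\psi_{x_i}(t)$ by $\pm\I(y_i\ge t)$, with locations and signs independent of the $\chi_i$. After sorting the $y_i$, the supremum is at most the largest absolute partial sum of independent centered variables with total variance at most $\sigma^2$. Doob's $L^2$ inequality bounds its mean by $2\sigma$. Hence $\E Z\le4\sigma$.

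Changing draw $i$ changes $Z$ by at most $2a_{(i)}$. The bounded differences inequality \cite{McD} gives $\E e^{u(Z-\E Z)/\sigma}\le e^{u^2/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
By Assumption \ref{A1}, we may regard the elements of each bag as assigned to the positions of their class by a uniform permutation, independently across classes.

(i) Let $\rho=1-2\gamma$. Row $k$ of $I-\hat M_i$ has absolute sum $2\{1-(\hat M_i)_{kk}\}$, so every row of $A_i$ has absolute sum at most $\rho$. By induction, each entry of $h_i(t)$ has the form $\mu([t,1])$ for a signed measure of total variation at most $\rho^i$. Define
\[
\zeta_0=wh_0-V,\qquad \zeta_i=\hat qh_{i-1}-w\hat M_ih_{i-1}\quad(1\le i\le J).
\]
Then $\hat qh_{i-1}=\zeta_i+wh_{i-1}-wh_i-w(I-\hat M_i-A_i)h_{i-1}$. Summing over $i$ gives
\[
\hat V-V=\sum_{i=0}^J\zeta_i-wh_J-\sum_{i=1}^Jw(I-\hat M_i-A_i)h_{i-1}.
\]
The matrix $I-\hat M_i-A_i$ vanishes outside the rows in $B_i$, and those rows have absolute sum at most $2$. Since $\rho^J\le\delta$ and $2\sum_{i\ge1}\rho^{i-1}=1/\gamma$,
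\begin{equation}\label{decomp}
\sup_t|\hat V-V|\le\sum_{i=0}^J\sup_t|\zeta_i|+\delta+\frac{w(B)}\gamma+2\sum_{i=1}^J\rho^{i-1}w(B_i\setminus B).
\end{equation}

Fix $i\ge1$ and condition also on batches $0,\dots,i-1$, which determine $h_{i-1}$. Let $U_k$ be what remains of bag $k$, and let $\psi_x$ be the entry of $h_{i-1}$ with index $f(x)$. The class $k$ part of batch $i$ and the class $k$ part of the test set are each a uniform subset of $U_k$, independently across $k$. Now $\hat qh_{i-1}$ is the sum of $\psi_x$ over the test set with weights $1/m$. Likewise, $w\hat M_ih_{i-1}$ is the sum over batch $i$ with weights $w_k/b_k$. Both have conditional mean $\sum_kw_k\bar\psi_k$.

Center the two sums at this mean, and note that $\sum_kw_k^2/b_k\le1/b$. Then $\sup_t|\zeta_i|$ is at most the sum of two variables satisfying the conclusion of Lemma \ref{L1}, with $\sigma=\rho^{i-1}/\sqrt m$ and $\sigma=\rho^{i-1}/\sqrt b$. The same holds for $\zeta_0$, with scales $1/\sqrt m$ and $1/\sqrt b$, on taking $\psi_x(t)=\I(S(x)\ge t,\ d(x)\ne k)$ in bag $k$.

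These scales are deterministic, and their sum $\sigma_+$ is at most $\gamma^{-1}(b^{-1/2}+m^{-1/2})$. By convexity of the exponential, which needs no independence between the terms,
\[
\E\exp\Big(\frac u{\sigma_+}\sum_{i=0}^J\sup_t|\zeta_i|\Big)\le e^{4u+u^2/2}.
\]
Take $u=\sqrt{2\ell}$. The first sum in \eqref{decomp} exceeds $(4+\sqrt{2\ell})\sigma_+$ with probability at most $e^{-\ell}=\delta/4$.

For $k\notin B$, Hoeffding's inequality for sampling without replacement gives $\P(k\in B_i)\le e^{-2\gamma^2b}$. The last term in \eqref{decomp} thus has mean at most $e^{-2\gamma^2b}/\gamma$. By Markov's inequality, it exceeds $\nu/\gamma$ with probability at most $\delta/4$. This proves (i).

(ii) Let
\[
W=\frac1m\sum_{j\in D^{test}}r_{Y_j}\I(f(X_j)=Y_j,\ Y_j\in B),\qquad
\E W=\sum_{k\in B}r_k\theta_kw_k\ge\delta\,w(B).
\]
Each test point contributes a number in $[0,L/m]$ to $W$, and $e^{-z}\le1-z/2$ on $[0,1]$. The comparison with independent draws in the proof of Lemma \ref{L1} gives
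\[
\E e^{-mW/L}\le e^{-m\E W/(2L)}.
\]
With probability at least $1-\delta/4$, therefore,
\begin{equation}\label{mass}
\delta\,w(B)\le\E W\le2W+2L\ell/m.
\end{equation}
Splitting $B$ according to membership of $\hat B$, we have
\[
W\le\sum_{k\in\hat B}r_k\hat q_k+\sum_{k\in B\setminus\hat B}n_kw_k.
\]
For $k\in B$, Hoeffding's inequality gives $\P(k\notin\hat B)\le e^{-2\gamma^2n_k}$. Also
\begin{equation}\label{small}
n_ke^{-2\gamma^2n_k}\le\gamma^{-2}e^{-\gamma^2b}=\delta^2\nu/8.
\end{equation}
By Markov's inequality, the sum over $B\setminus\hat B$ is at most $\delta\nu/2$ with probability at least $1-\delta/4$. Together with \eqref{mass}, this yields $w(B)\le H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We may assume $b\ge1$. Condition on the labels and the bags.

Suppose first that $r_k\theta_k<\delta$ for some $k$. By a union bound, class $k$ fails to be silent with probability less than $\delta$. The algorithm passes Step 1 with probability at most $\delta+\beta\le\alpha$, and otherwise $\FSP=0$. Both claims follow.

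Suppose next that $r_k\theta_k\ge\delta$ for all $k$. By Lemma \ref{L2}, with probability at least $1-\delta$ we have $V(t)\le\hat V(t)+\Delta$ for all $t$. A nonempty selected set is a union of nested sets $\{j:S(X_j)\ge t\}$ with $\hat Q(t)\le\alpha$, so it equals one of them. On the event above, $\FSP=V(t)/R(t)\le\alpha-\delta$ for that $t$. Hence $\P(\FSP>\alpha-\delta)\le\delta$, and again both claims follow.

Averaging over the bags completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By enlarging $C$, we may assume that $N$ exceeds any given constant depending on $\alpha,\gamma,\kappa$. In particular, $\delta<\alpha$ and $b\ge1$.

Let $O$ be the event that Step 1 is passed and the bound in Lemma \ref{L2}(i) holds. The probability that no class is silent is at least
\[
\prod_k(1-\eps_k^{r_k})\ge\prod_k(1-\eps_k^{n_k})-K2^{-L}\ge\prod_k(1-\eps_k^{n_k})-\delta.
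\]
Since $\beta=\alpha-\delta$, we get $\P(O)\ge\Phi-3\delta$.

Put
\[
\omega=\sup_t|V-\bar V|+\sup_t|R-\bar R|,\qquad s=\delta+\Delta+\Delta_0+w(B)/\gamma+\omega.
\]
On $O$, any $t$ with $\bar V(t)+s\le\alpha\bar R(t)$ satisfies $R(t)>0$ and $\hat V(t)+\Delta+\delta\le\alpha R(t)$. Thus $\hat Q(t)\le\alpha$, and every test point with score at least $t$ is selected. These points give at least $m\{\bar R(t)-\bar V(t)-\omega\}$ true selections. Taking the supremum over $t$,
\begin{equation}\label{power}
\frac1m\sum_j\I(\hat Y_j=Y_j)\ge\Pi(s)-s\qquad\text{on }O.
\end{equation}
This is trivial if there is no such $t$.

By \eqref{stab}, for each $s'<\kappa$ some threshold has $\bar R-\bar V\ge\alpha\bar R-\bar V\ge s'$. Hence $\Pi(0)\ge\kappa$, and $\Pi(s)-s\ge\Pi(0)(1-2s/\kappa)$. The efficiency is therefore at least $\P(O)-2\E s/\kappa$.

It remains to bound $\E s$. The bound for independent draws in the proof of Lemma \ref{L1} gives $\E\omega\le8/\sqrt m$. Given the labels, bag $k$ consists of at least $r$ independent points, each with $f=k$ with probability at least $1/2+4\gamma$. So $\E w(B)\le e^{-8\gamma^2r}\le\nu$. Similarly $\P(k\in\hat B)\le e^{-2\gamma^2n_k}$, and $\hat B$ is independent of $\hat q$. By \eqref{small},
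\[
\E H\le2\nu+\frac{2L\ell}{m\delta}.
\]
Finally, $J,\ell\le C\log N$, so $b\ge N/(C\log N)$ and $\nu\le C/\sqrt N$. Also $L\le C\log_2K\cdot\log N$ and $m\ge N\log_2K$. It follows that
\begin{equation}\label{Es}
\E s\le C\log^2N/\sqrt N.
\end{equation}
This proves the theorem. Neither \eqref{power} nor \eqref{Es} used condition \eqref{stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
If $m_0>m/2$, nothing is selected, and the power bound is trivial because $K/m$ is bounded below. Otherwise, condition on the first $m_0$ test pairs. The functions $d,S$ are then fixed and the other points satisfy Assumption \ref{A1}. Theorem \ref{T2} gives validity.

We next bound the error of $\tilde\pi$, using the shrunken simplex argument of \cite{BK}. Write $p_z=\sum_kz_kp_k$. The vectors $\pi^{(i)}$ are the posterior means in the model $\{p_z\}$ under the uniform prior. The image of the simplex under $z\mapsto(1-1/m_0)\pi+z/m_0$ has prior mass $m_0^{-(K-1)}$. On this set, the likelihood of $m_0$ observations is at least $(1-1/m_0)^{m_0}\ge1/4$ times their likelihood under $\pi$. The chain rule and the convexity of the Kullback--Leibler divergence give
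\[
\E\,\mathrm{KL}(p_\pi\|p_{\tilde\pi})\le\frac1{m_0}\sum_{i<m_0}\E\,\mathrm{KL}(p_\pi\|p_{\pi^{(i)}})\le\frac{K\log(4m_0)}{m_0}.
\]
Let $M_{kl}=P_k(f(X)=l)$. The rows of $I-M$ have absolute sum at most $1-8\gamma$, so
\[
8\gamma\|\tilde\pi-\pi\|_1\le\|(\tilde\pi-\pi)M\|_1\le\int|p_{\tilde\pi}-p_\pi|.
\]
Pinsker's inequality now gives $\E\|\tilde\pi-\pi\|_1\le C(K/m)^{1/3}\sqrt{\log m}$.

Fix $\tilde\pi$ and put $v=\delta+2\|\tilde\pi-\pi\|_1$. Integrating
\[
p_\pi\sum_k|\tilde\eta_k-\eta_k|\le\sum_k|\tilde\pi_k-\pi_k|\,p_k+|p_{\tilde\pi}-p_\pi|
\]
shows that $\E|S-\eta_d|\le v$ and $\E|S-S^*|\le v$ for a new test point. Consider any rule, and let $\phi(x)$ be its probability of selecting $x$. Its probability of a true selection is at most $\E(S^*\phi)$. Since $S$ has a continuous law, some $t$ has $\P(S\ge t)=\E\phi$. For this $t$,
\[
\E\{\eta_d\,\I(S\ge t)\}\ge\E\{S\,\I(S\ge t)\}-v\ge\E(S\phi)-v\ge\E(S^*\phi)-2v.
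\]
The threshold rule selects as often as the given rule and loses at most $2v$ in true selections. Therefore $\Pi(s)\ge\Pi^*(s+2v)-2v$ for all $s\ge0$.

The rule that reports $\arg\max_k\eta_k$ when $S^*>1-\alpha$ has $\alpha\bar R-\bar V=\E(S^*-1+\alpha)_+\ge\kappa$. Hence $\Pi^*(0)\ge\kappa$. Mixing this rule, with weight $s/\kappa\le1$, with any rule feasible for $\Pi^*(0)$ shows that $\Pi^*$ satisfies \eqref{stab}. Thus
\[
\Pi(s)-s\ge\Pi^*(0)\{1-2(s+2v)/\kappa\}.
\]
Apply \eqref{power}, \eqref{Es} and $\P(O)\ge\Phi-3\delta$ to the $m-m_0\ge m/2$ remaining points; the smaller test size affects only the constants. Averaging over $\tilde\pi$ and subtracting $m_0/m\le C(K/m)^{1/3}$ gives the power bound.

For the last claim, take the law in Theorem \ref{T1}(a) with the scores $\hat S^k=p_k/\sum_lp_l$. Their maximizer is the first coordinate $f$. Also $S^*=1$ for test points, so all the conditions hold and $\Pi^*(0)=1$. The scores are fixed functions of the feature, so the proof of Theorem \ref{T1}(a) applies unchanged.
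\end{proof}

\end{document}
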